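# Sampling under Deterministic Constraints: A Dichotomy for Operation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Observing a function of continuous random variables exactly confines the posterior to a hypersurface, where the usual Monte Carlo guarantees are lost. We study $Z=f(X_1,\dots,X_k)$, where $f$ is a binary operation tree with $n$ leaves, the inputs are independent, and the observed value of $Z$ is drawn from the model. For trees of sums and products with unimodal priors, we prove that the posterior can be sampled to average total variation error $\varepsilon$ in time $\ell\,(n/\varepsilon)^{O(1+h\log(1/\varepsilon))}$. Here $\ell$ is the logarithm of the numerical range of the model and $h\le\log_2\deg f$. The result extends to a wider class of priors, for which quasi-polynomial time is necessary if random subset sum is exponentially hard. In contrast, admitting *any* twice continuously differentiable operation that is not affine in each argument, such as division, makes the problem as hard as random subset sum, even with i.i.d. uniform inputs. The main tool is a new gradient inequality for read-once polynomials of independent variables.

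## 1 Introduction

Many probabilistic models compute a quantity from uncertain inputs by a formula and then observe it. Simulating such a model forward is easy. Inference is much harder, because a forward simulation never reproduces the observation, and matching it approximately may require exponentially fine precision.

Li, Ramsundar and Russell [14] studied this problem for sums. They proved it NP-hard in the worst case and gave an importance sampler, DYSC. They also proposed a more general target: binary operation trees in which every input appears once and every operation can be inverted in each argument. They left the running time on such trees open. Invertibility makes it easy to produce points satisfying the constraint. The question is whether one can produce points with the right *distribution*.

**Problem 1** (Sampling given the output of a tree)**.** *Let $X_1,\dots,X_k$ be independent with densities $p_i$, and let $Z=f(X)$ be computed by a binary operation tree. Write $p_Z$ for the density of $Z$ and $\pi_s$ for the law of $X$ given $Z=s$. Given $s$, output a sample whose law $\hat\pi_s$ satisfies*
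$$\int p_Z(s)\,\|\hat\pi_s-\pi_s\|_{\rm TV}\,ds\le\varepsilon .$$

The tree and the priors are worst-case, and only the evidence is averaged. Example 1 shows why this averaging is needed.

A *sum–product tree* has $n$ leaves. Of these, $k$ are the inputs and the rest are nonzero constants. Each internal node is $+$ or $\times$ and has at least one input below it. Up to a constant factor in size, this covers all *bi-affine* operations $axy+bx+cy+e$. Indeed, for $a\ne0$ such an operation equals $a(x+c/a)(y+b/a)$ plus a constant.

Three parameters describe an instance.

1. **Envelope** $\alpha\ge1$. There are points $m_i$ such that
$$p_i(x)\le \alpha/|x-m_i|\quad\text{for all }x. \tag{1}$$
Every unimodal density satisfies this with $\alpha=1$ and $m_i$ a mode, however narrow its peak or heavy its tails.
2. **Log-range** $\ell\ge1$. Every constant has absolute value in $[e^{-\ell},e^\ell]$. With probability at least $1-\varepsilon/8$, all inputs satisfy $|X_i|\le e^\ell$ and $|X_i-m_i|\ge e^{-\ell}$.
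3. **Rank** $h$. Leaves have rank $0$. A product of two nonconstant children of equal rank $r$ has rank $r+1$. Any other node has the larger of its children's ranks. The root has rank $h$, and $h\le\log_2\deg f\le\log_2 k$.

**Theorem 1.** *For every sum–product tree and $\varepsilon\le1/2$, Problem 1 can be solved with*
$$\ell\cdot(\alpha n/\varepsilon)^{O(1+h\log(1/\varepsilon))}$$
*arithmetic operations, prior draws and prior density evaluations. The implied constant is absolute. The same computation gives an estimate $\hat p(s)$ with $\int\mathbb E|\hat p(s)-p_Z(s)|\,ds\le\varepsilon$.*

The time is always quasi-polynomial. It is polynomial for bounded rank and fixed $\varepsilon$, even at unbounded degree. Near-determinism enters only through $\ell$, so a unimodal input of width $\sigma$ costs a factor of order $\log(1/\sigma)$.

Sec. 2 reviews earlier work. Sec. 3 shows that, if random subset sum is hard, no other smooth operation can be added and the bound cannot be made polynomial in all its parameters. Sec. 4 describes the sampler and proves Theorem 1. Secs. 5 and 6 give examples and discuss the scope of the results.

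## 2 Background and Previous Approaches

Conditioning on continuous variables is not computable in general [2], so any guarantee needs structure. Sums of binary variables can be handled by message passing [21]. For continuous sums, DYSC produces a weighted sample in linear expected time [14]. Its variance is shown there to be finite, with no bound on its growth in $k$. Other approaches include probabilistic divide-and-conquer [9], conditional Monte Carlo [15] and sequential Monte Carlo [20].

For nonlinear constraints one can eliminate a variable [3], disintegrate symbolically [19], or run MCMC on the constraint surface [10]. Small arithmetic programs can be evaluated by cylindrical algebraic decomposition [8]. To our knowledge, none of these methods has a subexponential guarantee for Problem 1 on general sum–product trees.

The laws of polynomials of degree $D$ in log-concave variables obey small-ball bounds [6] and fractional smoothness bounds [13]. Their exponents are of order $1/D$, so using them here loses a factor exponential in $D$. Small-ball and density estimates for multi-affine polynomials appear in [1]. Our problem calls for a *lower* bound on the density in terms of the gradient.

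The ingredients of our sampler are classical. It solves the constraint for one variable [3, 9], combines the choices of that variable by the balance heuristic of Veach and Guibas [22], and resamples [18]. Favouring a dominant variable is also the idea behind the estimator of Asmussen and Kroese [4]. Our contribution is the analysis. It uses Maurey's property $(\tau)$ [17], and its key step pays for a coupling defect with entropy, in the spirit of Marton [16]. Truncating importance weights in the analysis is standard [7]. Gupta et al. [11] derive hardness of posterior sampling from one-way functions, for neural network priors.

## 3 How Hard is the Problem?

Since the evidence is random, the appropriate source of hardness is an average-case problem.

**Problem 2** (Random subset sum)**.** *Draw $a_1,\dots,a_d$ uniformly from $\{1,\dots,2^d\}$ and $b$ uniformly from $\{0,1\}^d$. Given $a$ and $\langle a,b\rangle$, find a subset with that sum, with probability at least $1/2$.*

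This is a standard cryptographic problem [12], and the best known algorithms take exponential time [5]. By the *subset sum hypothesis* we mean that it requires time $2^{\Omega(d)}$. The reductions below work for every weight vector $a$, and run in the same model of computation as the sampler they call.

**Theorem 2.** *Let $g$ be a $C^2$ function on an open rectangle that is not bi-affine. Consider trees over $\{+,\times,g\}$ with i.i.d. uniform inputs on $[0,1]$, whose constants are integers of at most $n$ bits or belong to a finite set depending on $g$. A sampler with error $1/3$ and time $T(n)$ for these trees solves Problem 2, for large $d$, in time $T(O(d^7))+\mathrm{poly}(d)$. Under the subset sum hypothesis, $T(n)\ge 2^{\Omega(n^{1/7})}$.*

*Proof.* If both pure second derivatives of $g$ vanished identically, $g$ would be bi-affine. Hence, after fixing one argument, we get a function with nonvanishing first and second derivatives on some compact interval. Composing with affine maps gives an increasing $C^2$ bijection $\psi$ of $[0,1]$ with $\psi''\neq0$. Replacing $\psi(x)$ by $1-\psi(1-x)$ if necessary, we may assume $\psi''<0$. Then $\lambda=\psi'(0)>1$.

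Let $M=d^6$ and $m=\lfloor M/\log\lambda\rfloor$, and write $\psi^m$ for the $m$-fold iterate. We claim that there are constants $c,C>0$ such that for $0\le u\le M$,
$$\psi^m(y)\le e^{-u}\ \text{ if } y\le e^{-M-u},\qquad 1-\psi^m(y)\le Ce^{-cu}\ \text{ if } y\ge e^{-M+u}. \tag{2}$$

The first bound follows from $\psi(y)\le\lambda y$. For the second, choose $y_*\in(0,1)$ and $C'$ such that $\psi(y)\ge y\max(\sqrt\lambda,\lambda e^{-C'y})$ on $[0,y_*]$. Iterate from $y_0=e^{-M+u}$, and let $j$ be the first index with $y_j>y_*$. The earlier iterates grow geometrically, so their sum is $O(1)$. Therefore $1\ge y_j\ge\Omega(\lambda^jy_0)$, which gives $m-j\ge u/\log\lambda-O(1)$. By concavity, each later step multiplies $1-y$ by at most $(1-\psi(y_*))/(1-y_*)<1$. Since $\psi$ is increasing, (2) follows.

Let each of $Y_1,\dots,Y_d$ be a product of $M$ fresh inputs, let $U_0$ be one more input, and put
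$$Z=U_0/2+\sum_i a_i\,\psi^m(Y_i),\qquad b_i=\mathbf 1\{Y_i>e^{-M}\}.$$
This tree has $O(d^7)$ leaves. Choose $u=O(d)$ so that both bounds in (2) are at most $2^{-3d}$.

Each $-\log Y_i$ is a sum of $M$ standard exponentials. By the Berry–Esseen theorem, $b$ is within $O(1/d)$ of uniform in total variation. Also, the event $E$ that $|\log Y_i+M|\ge u$ for all $i$ has probability $1-O(1/d)$. On $E$,
$$|Z-\langle a,b\rangle-U_0/2|\le d\,2^{-2d}.$$

Since $U_0$ is independent of the other inputs, the law of $Z$ is within $O(1/d)$ of that of a subset sum target plus independent uniform noise on $[0,1/2]$. Give this noisy target to the sampler as $s$. With probability at least $2/3-O(1/d)$, the output lies in $E\cap\{f=s\}$. Its bits then define a subset whose sum differs from the target by less than $1$, and hence equals it. □

Thus argument-wise invertibility is not enough, since division has that property. Under the subset sum hypothesis, Theorems 1 and 2 classify all families of $C^2$ operations that contain $+$ and $\times$: such a family admits quasi-polynomial sampling exactly when all its members are bi-affine.

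The quasi-polynomial form of Theorem 1 is also unavoidable. Put $Q=\ell\alpha n/\varepsilon$. Theorem 1 gives time $\exp(O(\log^3Q))$ in general and $\exp(O(\log^2Q))$ at rank one.

**Theorem 3.** *Under the subset sum hypothesis, Problem 1 for sum–product trees of rank one cannot be solved in time $\exp(O(\log^\gamma Q))$ for any $\gamma<3/2$.*

*Proof.* Take $d=J^3$ with $J$ large, and set
$$m=J^2+\lceil3J\log_2J\rceil,\qquad \alpha=2^{3J^2},\qquad\omega=2^{-3d}/m .$$
Each input is, with equal probability, *high* (uniform on $[1-\omega,1]$) or *low* (uniform on $[0,1/\alpha]$). This satisfies (1) with $m_i=1$.

Split the weights into $J$ blocks of size $J^2$. For each block $j$ and each subset $\sigma$ of it, let $Y_{j\sigma}$ be a product of $m$ fresh inputs. With one further input $U_0$, uniform on $[0,1]$, put
$$Z=U_0/2+\sum_{j,\sigma}\Big(1+\sum_{i\in\sigma}a_i\Big)Y_{j\sigma}.$$

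Call a product *on* if all its inputs are high, and *off* if at least $J$ are low. It is then within $2^{-3d}$ of $1$ or $0$, respectively. The expected number of products in a block that are not off is at most $2^{J^2}m^J2^{-m}\le1/2$.

Let $E$ be the event that every block has one product on and all others off. Then
$$\eta:=P(E)\ge(2^{J^2-m}/2)^J=\exp(-O(J^2\log J)).$$
Given $E$, the products that are on select a uniform subset $b$, and $|Z-\langle a,b\rangle-J-U_0/2|\le2^{-d}$. So adding $J$ and uniform noise on $[0,1/2]$ to a subset sum target yields an $s$ whose law is within $o(1)$ of that of $Z$ given $E$.

This conditional law has density $p_Z(s)\pi_s(E)/\eta$. Under it, $\pi_s(E)\le\eta/10$ has probability at most $1/10$. Take $\varepsilon=\eta^2/400$. The sampler's mean error under the conditional law is at most $\varepsilon/\eta$, so its error exceeds $\eta/20$ with probability at most $1/20$.

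Outside these two events, each run lands in $E\cap\{f=s\}$ with probability at least $\eta/20$, and such a point reveals a solution. Hence $\lceil100/\eta\rceil$ runs solve Problem 2. Since $\log Q=O(J^2\log J)$, the total time would be $2^{o(d)}$. □

**Worst-case evidence.** A variant of the reduction in [14] rules out a guarantee for every $s$, even for sums with $\alpha=1$.

**Example 1.** *Given positive integers $a_i$, let $X_i$ be uniform on $[a_i,a_i+\frac1{2k}]$ with probability $\frac1{4ka_i}$, and otherwise uniform on $[0,\frac1{2k}]$. Then $xp_i(x)\le1$. For an integer $S$, the sum has positive density at $S+\frac14$ exactly when a subset of the $a_i$ sums to $S$. Any posterior sample exhibits such a subset.*

## 4 PIVOT: Proposed Method for Sum–Product Trees

A sum–product tree is affine in each input. We can therefore draw all inputs but one, the *pivot*, and solve for the pivot by inverting the operations on its path to the root. A fixed pivot works badly, because the input with the most room to move varies from one sample to another. Alg. 1 picks the pivot at random and uses the weight
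$$w(x)=k\Big/\sum_{i=1}^k\frac{|\partial_if(x)|}{p_i(x_i)}, \tag{3}$$
with $w(x)=0$ if some $p_i(x_i)=0$.

> **Algorithm 1: PIVOT**
>
> **Input:** tree $f$, priors $p_i$, evidence $s$, number of proposals $N$
>
> 1. **for** $j=1,\dots,N$ **do**
> 2. &emsp; choose $i$ uniformly and draw all inputs except $x_i$ from their priors;
> 3. &emsp; solve $f(x)=s$ for $x_i$; set $x^{(j)}\leftarrow x$ and $w_j\leftarrow w(x)$;
> 4. set $\hat p(s)\leftarrow\frac1N\sum_jw_j$;
> 5. return $\hat p(s)$ and one $x^{(j)}$, chosen with probability proportional to $w_j$ (no sample if all $w_j=0$).

Line 3 is almost surely well defined, because $\partial_if$ is a nonzero polynomial in the other inputs. A forward and a backward pass compute all partial derivatives, so a proposal costs $O(n)$ operations. The work lies in bounding $N$.

### 4.1 Basic assumptions

We count exact real operations, prior draws and density evaluations at unit cost. The algorithm does not use the points $m_i$. In the analysis we discard the null set on which some $x_i=m_i$.

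For a node $v$, let $z_v(x)$ be its value and $k_v$ the number of inputs below it. Its *spread* is
$$G_v(x)=\sum_i|x_i-m_i|\,|\partial_iz_v(x)|.$$
If $v$ has children $a,b$, then $G_v=G_a+G_b$ at a sum and $G_v=G_a|z_b|+|z_a|G_b$ at a product. Write $G$ for the spread of the root. By (1) and (3),
$$w\le k\alpha/G. \tag{4}$$

**Definition 1.** *Fix $\Lambda\ge2k$. A point is* regular at $v$ *if $G_{v'}\le\Lambda|z_{v'}|$ for $v'=v$ and all descendants $v'$ of $v$. It is* regular *if it is regular at the root.*

By induction, regularity at a nonconstant node $v$ implies $G_v>0$.

**Lemma 1.** *$X$ is regular with probability at least $1-6\alpha n^3/\Lambda$.*

*Proof.* Put $\theta=k/\Lambda\le1/2$. If $G_v>\Lambda|z_v|$, then $|z_v|<\theta|x_i-m_i||\partial_iz_v|$ for some $i$. Fix the other inputs. The event is empty unless $z_v=A(x_i-y)$ with $A\ne0$, in which case it reads $|x_i-y|<\theta|x_i-m_i|$.

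This places $x_i$ on the same side of $m_i$ as $y$, at a distance from $m_i$ between $|y-m_i|/(1+\theta)$ and $|y-m_i|/(1-\theta)$. By (1), its probability is at most $\alpha\log\frac{1+\theta}{1-\theta}\le3\alpha\theta$. There are at most $2nk$ pairs $(v,i)$. □

### 4.2 Geometry of the tree

The hard trees of Theorem 2 have many likely outputs that are far apart relative to their spreads. We now measure this kind of separation. A *kernel* on a probability space is a symmetric measurable function $\rho\ge1$ of two points with $\rho(x,x)=1$.

**Definition 2.** *For a nonconstant node $v$, let $D_v=k_vG_v$. On the space of inputs below $v$, define the kernel*
$$\rho_v(x,x')=\max\Big\{1,\ \frac{|z_v(x)-z_v(x')|}{D_v(x)+D_v(x')}\Big\}$$
*if both points are regular at $v$, and $\rho_v(x,x')=1$ otherwise.*

Three kinds of node are immediate.

- At an input, $\rho_v\equiv1$ by the triangle inequality through $m_i$.
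- If $v$ has a constant child and its other child is $a$, then $\rho_v\le\rho_a$.
- If $v$ is the sum of nonconstant $a$ and $b$, then $D_v\ge D_a+D_b$, so $\rho_v\le\rho_a\rho_b$.

Now let $v$ be the product of nonconstant $a$ and $b$. Call the factor $a$ *soft* at a point if $|z_a|\le k_vG_a$ there, and likewise for $b$. Set $B=\log(2n\Lambda)$.

**Lemma 2.** *At such a node, for any two points:*

*(a) $\rho_v=1$ if each point has a soft factor;*

*(b) $\rho_v\le\rho_a\rho_b$ if neither point has two soft factors;*

*(c) $\rho_v\le e^B\rho_a\rho_b$ always.*

*Proof.* We may assume that both points are regular at $v$. Primes denote values at the second point. If $a$ is soft, then $|z_v|\le k_vG_a|z_b|\le D_v$, and similarly if $b$ is soft. This proves (a).

Choose $y_a$ with $|z_a-y_a|\le\rho_aD_a$ and $|z'_a-y_a|\le\rho_aD'_a$, and choose $y_b$ likewise. Then
$$|z_az_b-y_ay_b|\le\rho_a\rho_bF,\qquad F=k_aG_a|z_b|+k_b|z_a|G_b+k_ak_bG_aG_b .$$
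The same holds at the second point, so $|z_v-z_v'|\le\rho_a\rho_b(F+F')$.

If $a$ is not soft, the last term of $F$ is at most $k_a|z_a|G_b$, and so $F\le D_v$. The case where $b$ is not soft is symmetric. This proves (b). In every case $G_b\le\Lambda|z_b|$ gives $F\le(1+k\Lambda)D_v\le e^BD_v$, which proves (c). □

Paying the factor $e^B$ at every product would give an exponential bound. The next section shows how to avoid this.

### 4.3 A gradient inequality

The following is Maurey's property $(\tau)$ for the cost $t\log\rho$.

**Definition 3.** *A kernel $\rho$ has property $\tau(t)$ if $\mathbb Eu\cdot\mathbb Eu'\le1$ for all bounded measurable $u,u'\ge0$ that satisfy $u(x)u'(x')\le\rho(x,x')^t$ for all $x,x'$.*

The property survives decreasing $t$ or $\rho$.

**Lemma 3** (Maurey [17])**.** *If $\rho_1$ and $\rho_2$ have $\tau(t)$, so does $\rho_1\rho_2$ on the product space.*

*Proof.* Put $U(y)=\mathbb E_xu(x,y)$ and define $U'$ likewise. The property of $\rho_1$ gives $U(y)U'(y')\le\rho_2(y,y')^t$. Now apply the property of $\rho_2$. □

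The next lemma is the main step. It absorbs the factor $e^B$ at no cost to the first space and at an additive cost to the second.

**Lemma 4.** *Let $\rho_1,\rho_2$ be kernels on $\Omega_1,\Omega_2$, and call the points of measurable sets $S_1\subseteq\Omega_1$ and $S_2\subseteq\Omega_2$ soft. Let $B>0$, and let $\rho$ be a kernel on $\Omega_1\times\Omega_2$ such that*

*(a) $\rho=1$ if each of the two points has a soft coordinate;*

*(b) $\rho\le\rho_1\rho_2$ if neither point has two soft coordinates;*

*(c) $\rho\le e^B\rho_1\rho_2$ always.*

*If $\rho_1$ has $\tau(t)$, $\rho_2$ has $\tau(t_2)$, and $1/t\ge1/t_2+50B$, then $\rho$ has $\tau(t)$.*

*Proof.* Put $\zeta=tB<1/50$, and let $u,u'$ be as in Definition 3. By (a), their suprema over the points with a soft coordinate have product at most $1$. Multiplying $u$ by a constant and dividing $u'$ by it, we may assume that $u,u'\le1$ at all such points.

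Let $U(y)=\mathbb E_xu(x,y)$ and $U'(y)=\mathbb E_xu'(x,y)$. Then
$$U,U'\le1\ \text{ on }S_2,\qquad U(y)U'(y')\le\rho_2(y,y')^t\ \text{ for }y,y'\notin S_2, \tag{5}$$
where the second statement uses (b) and the property of $\rho_1$. In particular, $U(y)U'(y)\le1$ for every $y$.

*Step 1: mixed pairs.* We claim that for $y\notin S_2$ and $y'\in S_2$,
$$U(y)\,U'(y')\,e^{-6\zeta(1-U'(y'))}\le\rho_2(y,y')^{t/(1-\zeta)}. \tag{6}$$

Set $\lambda=\rho_2(y,y')^t\ge1$, $\phi(x)=\max\{u(x,y),1\}$ and $\psi(x)=u'(x,y')$. Then $\psi\le1$ everywhere and $\phi=1$ on $S_1$. By (b) and (c),
$$\phi(x)\psi(x')\le\lambda\rho_1(x,x')^t\cdot\begin{cases}1,&x'\notin S_1,\\ e^\zeta,&x'\in S_1.\end{cases} \tag{7}$$
Write $\Phi=\mathbb E\phi\ge\max\{U(y),1\}$, $\Psi=\mathbb E\psi=U'(y')$ and $\xi=1-\Psi$. From (7) we get $\Phi\Psi\le e^\zeta\lambda$, which proves (6) when $\xi\ge1/2$.

Suppose $\xi<1/2$, and let $r=\min\{\phi,e^\zeta\}$. Moving the factor $r$ from $\phi$ to $\psi$ removes the defect in (7):
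$$\frac{\phi(x)}{r(x)}\cdot\psi(x')r(x')\le\lambda\rho_1(x,x')^t. \tag{8}$$
To check this, consider two cases.

- If $\phi(x)\le e^\zeta$, the left side is at most $\psi(x')\phi(x')$. This is at most $1$ for $x'\in S_1$, and at most $\lambda$ otherwise, by (7) on the diagonal.
- If $\phi(x)>e^\zeta$, then $r(x)=e^\zeta$. Now (8) follows from (7), since $r(x')=1$ on $S_1$ and $r(x')\le e^\zeta$ elsewhere.

The property of $\rho_1$ therefore gives $\mathbb E[\phi/r]\,\mathbb E[\psi r]\le\lambda$.

Let $\beta=\mathbb E[1/r]\le1$, so that $\mathbb Er\ge1/\beta$. We have
$$\mathbb E[\phi/r]\ge\beta+e^{-\zeta}(\Phi-1)\ge\beta\big(1+(1-\zeta)(\Phi-1)\big)\ge\beta\,\Phi^{1-\zeta},$$
$$\mathbb E[\psi r]\ge\beta^{-1}-e^\zeta\xi\ge\beta^{-1}(1-e^\zeta\xi)\ge\beta^{-1}\Psi e^{-3\zeta\xi}.$$
The last step uses $1-e^\zeta\xi=\Psi-(e^\zeta-1)\xi\ge\Psi(1-2.1\zeta\xi)$, which holds because $\Psi>1/2$ and $\zeta<1/50$.

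Multiplying the two bounds and using $\Psi^\zeta\ge e^{-2\zeta\xi}$ gives $(\Phi\Psi)^{1-\zeta}e^{-5\zeta\xi}\le\lambda$. Since $5/(1-\zeta)\le6$, this proves (6). The same bound holds with $U$ and $U'$ exchanged.

*Step 2: paying with entropy.* On $\Omega_2$ define
$$V=Ue^{-6\zeta(1-UU')},\qquad V'=U'e^{-6\zeta(1-UU')} .$$
We have $UU'\le1$ everywhere and $UU'\le\min\{U,U'\}$ on $S_2$. So (5) and (6) give $V(y)V'(y')\le\rho_2(y,y')^{t/(1-\zeta)}$ for all pairs.

Put $q=(1-\zeta)t_2/t$. The property of $\rho_2$ and the assumption on $t$ give
$$\mathbb EV^q\cdot\mathbb EV'^q\le1,\qquad \frac1q\le\frac{1-50\zeta}{1-\zeta}\le1-49\zeta. \tag{9}$$

Suppose, for a contradiction, that $\mathbb EU\cdot\mathbb EU'>1$. The probability densities $\nu=U/\mathbb EU$ and $\nu'=U'/\mathbb EU'$ then satisfy $\nu\nu'\le UU'\le1$. Let $K=\mathbb E[\nu\log\nu]\ge0$ and define $K'$ likewise. Jensen's inequality under the density $\nu$ yields
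$$\frac1q\log\mathbb EV^q\ge\mathbb E[\nu\log V]-\frac Kq\ge\log\mathbb EU+49\zeta K-6\zeta\,\mathbb E[\nu(1-\nu\nu')].$$
Adding the primed inequality and using (9),
$$0>49(K+K')-6\,\mathbb E[(\nu+\nu')(1-\nu\nu')]. \tag{10}$$

Put $g=\sqrt{\nu\nu'}\le1$ and $\Delta=(\sqrt\nu-\sqrt{\nu'})^2$. Then $\mathbb E\Delta=2\mathbb E(1-g)$, and
$$(\nu+\nu')(1-g^2)\le2(\Delta+2g)(1-g)\le2\Delta+4(1-g).$$
So the expectation in (10) is at most $4\mathbb E\Delta$. The Hellinger bound $\mathbb E(\sqrt\nu-1)^2\le K$ gives $\mathbb E\Delta\le2(K+K')$. The right side of (10) is thus at least $K+K'\ge0$, a contradiction. □

We can now show that, with high probability, the spread is small only when the output is near one fixed value. This is an inequality of Łojasiewicz type with a single critical value, although $f$ may have exponentially many.

**Theorem 4.** *Let $f$ be a sum–product tree whose inputs satisfy (1). For $\delta\le1/2$, put*
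$$\Lambda=12\alpha n^3/\delta,\qquad B=\log(2n\Lambda),\qquad R=k\,(4/\delta)^{2+100Bh}.$$
*There is a number $c$ such that, with probability at least $1-\delta$, $X$ is regular and*
$$|f(X)-c|\le R\sum_{i=1}^k|X_i-m_i|\,|\partial_if(X)| .$$

*Proof.* We first show by induction that $\rho_v$ has $\tau(t_v)$, where $1/t_v=1+50Bh_v$ and $h_v$ is the rank of $v$. Inputs and nodes with a constant child are immediate, and sums follow from Lemma 3. At a product of nonconstant children, order them so that $h_a\ge h_b$. Then $h_v\ge h_a$ and $h_v\ge h_b+1$. The children have independent inputs, so Lemmas 2 and 4 apply with $\rho_1=\rho_a$, $\rho_2=\rho_b$, $t=t_v$ and $t_2=t_b$.

Let $t$ be the exponent at the root and $T=R/k$, so that $T^{-t}=(\delta/4)^2$. For $y\in\mathbb R$ define
$$A_y=\{x\text{ regular}: f+RG\le y\},\qquad A'_y=\{x\text{ regular}: f-RG\ge y\}.$$
The root kernel is at least $T$ on $A_y\times A'_y$. Applying $\tau(t)$ to $T^{t/2}\mathbf 1_{A_y}$ and $T^{t/2}\mathbf 1_{A'_y}$ gives $P(A_y)P(A'_y)\le(\delta/4)^2$.

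By Lemma 1, $X$ is regular with probability at least $1-\delta/2$. Hence $c=\inf\{y:P(A_y)>\delta/4\}$ is finite. Right continuity gives $P(A_c)\ge\delta/4$, and so $P(A'_c)\le\delta/4$. Also $P(\bigcup_{y<c}A_y)\le\delta/4$. Every regular point outside these last two events satisfies $|f-c|\le RG$. □

### 4.4 Correctness Proofs

Let $q_s$ be the law of one proposal in Alg. 1. It is supported on $\{f=s\}$.

**Lemma 5.** *For almost every $s$, $\int w\,dq_s=p_Z(s)$ and $w\,dq_s=p_Z(s)\,d\pi_s$.*

*Proof.* Let $\varphi\ge0$ be measurable. For pivot $i$, substitute $s=f(x)$, so that $ds=|\partial_if|\,dx_i$. By (3),
$$\iint\varphi w\,dq_s\,ds=\frac1k\sum_i\int\varphi\,w\,|\partial_if|\prod_{j\ne i}p_j(x_j)\,dx=\mathbb E\varphi(X).$$
So the measures $w\,dq_s$ disintegrate the prior along $f$. □

**Lemma 6.** *Suppose that $w(x)\le H(f(x))$ on a set $\mathcal G$, where $H\ge0$ and $\int H(s)\,ds\le I$. Then Alg. 1 satisfies*
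$$\int p_Z\,\|\hat\pi_s-\pi_s\|_{\rm TV}\,ds\le P(\mathcal G^c)+\frac IN,\qquad\int\mathbb E|\hat p-p_Z|\,ds\le2P(\mathcal G^c)+\sqrt{\frac IN}.$$

*Proof.* Fix $s$ with $p_Z(s)>0$. By symmetry and Jensen's inequality in $w_2,\dots,w_N$,
$$\hat\pi_s(A)=N\,\mathbb E\frac{\mathbf 1_A(x^{(1)})\,w_1}{w_1+\dots+w_N}\ge\int_A\frac{N}{N-1+w/p_Z(s)}\,d\pi_s ,$$
where $0/0$ is read as $0$. Therefore
$$\|\hat\pi_s-\pi_s\|_{\rm TV}\le\int\min\Big\{1,\frac{w}{Np_Z(s)}\Big\}d\pi_s\le\pi_s(\mathcal G^c)+\frac{H(s)}{Np_Z(s)} .$$
Multiplying by $p_Z(s)$ and integrating proves the first bound.

For the second, write $w=w\mathbf 1_{\mathcal G}+w\mathbf 1_{\mathcal G^c}$. The first part has variance at most $H(s)p_Z(s)$ under $q_s$. Hence
$$\mathbb E|\hat p(s)-p_Z(s)|\le\sqrt{H(s)p_Z(s)/N}+2p_Z(s)\pi_s(\mathcal G^c).$$
Integrate and apply Cauchy–Schwarz. □

### 4.5 Runtime Bounds

*Proof of Theorem 1.* Apply Theorem 4 with $\delta=\varepsilon/8$. Let $\mathcal G$ be the set on which its conclusion and the range conditions defining $\ell$ all hold. Then $P(\mathcal G^c)\le\varepsilon/4$.

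Let $n_v$ be the number of leaves below $v$, and put $\gamma=e^{-\ell}/\Lambda$. On $\mathcal G$, induction gives $|z_v|\le(2e^\ell)^{n_v}$. It also gives $G_v\ge\Lambda\gamma^{n_v}$ for nonconstant $v$. Only products need comment. There $G_v\ge G_a|z_b|$ with $a$ nonconstant, and $|z_b|\ge\gamma^{n_b}$, either by regularity or because $b$ is a constant.

Thus on $\mathcal G$ we have $|f|\le(2e^\ell)^n$ and $G\ge\max\{|f-c|,\gamma^n\}/R$. By (4), Lemma 6 applies with
$$H(s)=\frac{k\alpha R}{\max\{|s-c|,\gamma^n\}}\,\mathbf 1\{|s|\le(2e^\ell)^n\}.$$
The integral of $H$ is largest when $c=0$, so we may take
$$I=2k\alpha R\,\big(1+2n\ell+n\log(2\Lambda)\big).$$

With $N=\lceil4I/\varepsilon^2\rceil$, both errors in Lemma 6 are at most $\varepsilon$. Finally,
$$R=k(32/\varepsilon)^2(2n\Lambda)^{100h\log(32/\varepsilon)}=(\alpha n/\varepsilon)^{O(1+h\log(1/\varepsilon))},$$
and the algorithm uses $O(nN)$ operations. □

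## 5 Examples

In both cases below the priors are arbitrary unimodal densities.

**Case 1: random linear recursions.** Let $Z_j=A_jZ_{j-1}+C_j$, with independent gains $A_j$ and increments $C_j$ of either sign, and observe the final state. This describes, for instance, a balance subject to uncertain returns and cash flows. The degree grows with the number of steps, but the rank is at most one. For fixed $\varepsilon$, the whole history can be sampled in time polynomial in the number of steps and linear in $\ell$. No stability assumption is needed.

**Case 2: layered formulas.** A product of any number of factors of rank at most $r$, associated from left to right, has rank at most $r+1$. So a formula with a bounded number of product layers has bounded rank, whatever its fan-in. It too can be sampled in polynomial time for fixed $\varepsilon$.

## 6 Discussion and Generalization

**Near-deterministic evidence:** Additive measurement noise is one more input. For Gaussian noise of scale $\sigma<1$, it raises $\ell$ by $O(\log(1/(\sigma\varepsilon)))$. The cost therefore grows only logarithmically as the relationship becomes deterministic.

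**Use within MCMC:** Fixing some inputs turns them into constants, so PIVOT can resample any block of parents given the rest, as envisaged in [14]. If the surrounding model supplies evidence whose density is at most $M$ times the block's own $p_Z$, the average error of the update is at most $M\varepsilon$.

**Reusing values:** A circuit that may reuse intermediate values can square them. Theorem 2 with $g(x,y)=x^2+y$ shows that Theorem 1 does not extend to such circuits under the subset sum hypothesis.

**What remains open:** The exponents $3/2$ and $3$ in Sec. 3 do not match. Theorem 3 uses large $\alpha$, so a fully polynomial bound for unimodal priors is not excluded, and we have not proved one. Our constants are large, and we make no claim about practical sample sizes. Dependent inputs are not covered.

## 7 Conclusion

For evidence drawn from the model, we have located the boundary between easy and hard conditioning on smooth operation trees that allow sums and products. With bi-affine operations alone, a simple importance sampler succeeds in quasi-polynomial time for all unimodal priors. Any further operation lets the tree encode random subset sum. The positive result rests on a structural property of read-once polynomials: with high probability, their weighted gradient is small only when their value is near a single point.
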